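# Exact Parametric Correlations of Eigenfunctions Resolved in Level Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parameter of a random Hamiltonian changes, each eigenfunction spreads over the new ones. We find the joint distribution of the change in level number and the change in energy. The result holds for a bulk level of the gaussian orthogonal, unitary and symplectic processes, in the limit of large matrices at a fixed scaled parameter. It is an average over two independent z-measures, and it contains an exact expression for the parametric overlap that Alhassid and Attias obtained by simulation. In the orthogonal case, the parity of the change in level number is given by an Efetov triple integral over a new domain. The overlap decays as a power of the parameter, but each nonzero Fourier mode in level number decays as a gaussian. We obtain its rate, power-law correction and amplitude.

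---

Random matrix theory describes both the spectrum of a chaotic or weakly disordered system and its response to an external parameter. After rescaling, the parametric level correlations coincide with the spacetime correlations of the Calogero–Sutherland model [1]. Alhassid and Attias [2] extended this picture to eigenfunctions, which they paired in two ways. For two eigenfunctions selected by their energy difference, they computed the mean squared overlap by supersymmetry. For two eigenfunctions with the same level number, they obtained the overlap $o$ numerically. The second problem is harder because a level number depends on the whole spectrum below the level.

Later work gave expansions and approximations for $o$ [3], a random walk representation of overlaps [4], formulas and bounds on scales larger than the level spacing [5], and monotonicity and decorrelation estimates at a fixed level number [6]. Exact dynamical correlators are known for the level density [7], which ignores labels. Labelled eigenvalues have been studied through their static power spectrum [8] and the long-time motion of a tagged level [9]. We know of no earlier formula for $o$ at a finite scaled parameter, in any symmetry class.

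Here we ask how the two pairings are related: *what is the joint law of the change in level number and the change in energy?* We first state the answer and its consequences. We then derive it by reducing overlaps to eigenvalue dynamics, moving that dynamics to a circle, and expanding in Jack polynomials. At the end we evaluate the orthogonal parity correlator in closed form.

Let $H(x)$ be a stationary gaussian process of $N\times N$ real, complex or quaternion hermitean matrices, with $\beta=1,2,4$ respectively. Each matrix has density proportional to $\exp(-\mathrm{Tr}H^2/2\sigma^2)$. For two parameter values, $H(x')=fH(x)+\sqrt{1-f^2}\,\tilde H$, where $\tilde H$ is an independent copy of $H(x)$.

Fix $\kappa\in(0,1)$ and choose a level of rank $\kappa N+o(N)$. Number the ordered eigenvalues $\epsilon_k$ and unit eigenvectors $\psi_k$ so that this level has $k=0$. Choose $\sigma^2\asymp N$ so that the semicircle density of levels there is one. We let $N\to\infty$ with
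$$\sigma^2(1-f)\to t\in(0,\infty).$$
In terms of the scaled parameter of [2], $t=(\bar x-\bar x')^2/2$.

Our object is the probability measure on $\mathbb Z\times\mathbb R$ given by
$$o^N_k(d\omega)=\mathbb E\Big[\,|\langle\psi_0(x)|\psi_k(x')\rangle|^2\,;\ \epsilon_k(x')-\epsilon_0(x)\in d\omega\Big]. \tag{1}$$
We write $o_k(d\omega)$ for its limit, $o_k=o_k(\mathbb R)$, and
$$\chi_t(s,r)=\sum_{k\in\mathbb Z} e^{2\pi isk}\int e^{2\pi i(r-s)\omega}\,o_k(d\omega). \tag{2}$$
The overlap in Eq. (8) of [2] is $o=o_0$. The numerator of their Eq. (10), taken per level, is the density of $\sum_k o_k(d\omega)$.

The answer involves the z-measures. Put $\theta=\beta/2$ and $\gamma=4\pi^2\theta$. The box in row $j$ and column $l$ of a Young diagram $\mu$ has content $c=l-1-\theta(j-1)$. For real $z\ne0$, set $\tau=z^2/\theta$ and
$$Z_z(\mu)=\prod_{\square\in\mu}\frac{(z+c)^2}{(\mathrm{arm}+\theta\,\mathrm{leg}+1)(\mathrm{arm}+\theta\,\mathrm{leg}+\theta)},\qquad \sum_{|\mu|=L}Z_z(\mu)=\frac{(\tau)_L}{L!}. \tag{3}$$
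Draw a diagram of size $L$ with probability proportional to $Z_z$. As $L\to\infty$, its row and column lengths divided by $L$ converge in law to a random point
$$\xi=(a_1\ge a_2\ge\dots\ge0;\ b_1\ge b_2\ge\dots\ge0),\qquad \textstyle\sum_j(a_j+b_j)\le1 .$$
Its law $\mathcal Z_z$ is determined by explicit moments, which are continuous in $z\ne0$. These facts and the sum in (3) are in [10, §1]. Theorems 6.1 and 7.1 of [11] bound the error in each moment independently of $z$. The convergence therefore persists if $z$ is replaced by a sequence $z_L\to z\ne0$.

To $\xi$ and $p>0$ we attach a measure of mass $p$,
$$\rho=p\Big(1-\sum_j(a_j+b_j)\Big)\delta_0+\sum_j \mathrm{Leb}_{[0,pa_j]}+\frac1\theta\sum_j\mathrm{Leb}_{[-\theta pb_j,0]} .$$
For two such measures $\rho_\pm$, built from $(\xi_\pm,p_\pm)$, define
$$\begin{aligned}
\mathcal E&=4\pi^2\int(\theta+2c)\,(\rho_++\rho_-)(dc),\\
R_z&=\exp\Big\{\sum_\pm(\theta-1\pm2z)\int\frac{\rho_\pm(dc)}{\theta+c}-2\theta\iint\frac{\rho_+(dc)\rho_-(dc')}{(\theta+c+c')^2}\Big\}.
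\end{aligned} \tag{4}$$
This definition of $R_z$ applies when $p_+b_1^+<\frac12$ and $p_-b_1^-<\frac12$. Otherwise we put $R_z=0$. Finally let
$$D_n(z)=\prod_{j=0}^{n-1}\frac{\Gamma(1+j\theta)^2}{\Gamma(1+j\theta+z)\Gamma(1+j\theta-z)},\qquad G(z)=\lim_{n\to\infty}n^{z^2/\theta}D_n(z). \tag{5}$$
The $j$th factor is $1-z^2/(j\theta)+O(j^{-2})$, so the limit is locally uniform and $G$ is entire.

**Theorem 1.** *For $\beta=1,2,4$ and $t>0$, the measure (1) converges weakly to a probability measure that does not depend on $\kappa$. For $0<s<1$ and real $r$,*
$$\chi_t(s,r)=\frac1{4\sin^2\pi s}\sum_{h\in\mathbb Z}\frac{G(z)^2}{\Gamma(\tau)^2}\int_{\substack{p_\pm>0\\ p_+-p_-=r-h}}(p_+p_-)^{\tau-1}\,\mathbb E\big[R_z\,\mathcal E\,e^{-t\mathcal E}\big]\,dp_+ . \tag{6}$$
*Here $z=s-h$, $\tau=z^2/\theta$, and $\xi_+\sim\mathcal Z_{-z}$ and $\xi_-\sim\mathcal Z_{z}$ are independent. In particular, $o=\int_0^1\chi_t(s,s)\,ds$.*

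**Theorem 2.** *Let $\beta=1,2,4$.*

*(a) For $0<s<1$ we have $0\le\chi_t(s,s)\le e^{-\gamma s(1-s)t}$. As $t\to\infty$ with $s$ fixed,*
$$\sum_k o_k\,e^{2\pi isk}=A(s)\,(2\gamma t)^{-\alpha}\,e^{-\gamma s(1-s)t}\,\big[1+O(1/t)\big],\qquad \alpha=\frac{s^2+(1-s)^2}{\theta}, \tag{7}$$
*where*
$$A(s)=\frac{\gamma\,\Gamma(1/\theta)\,G(s)^2}{4\sin^2\pi s\;\Gamma(s/\theta)^2}\;s^{[2s-1-(1-s)^2]/\theta}\,(1-s)^{[1-2s-s^2]/\theta}.$$

*(b) As $t\to\infty$, uniformly in $k$,*
$$o_k=\frac{\beta t}{k^2+\pi^2\beta^2t^2}+O(t^{-2}).$$

*(c) As $t\to\infty$, uniformly in $0<s\le\frac12$, and with $\tau=s^2/\theta$,*
$$\chi_t(s,0)=\frac{\gamma\,G(s)^2\,\Gamma(2\tau)}{2\sin^2\pi s\;\Gamma(\tau)^2}\,(2\gamma t)^{-2\tau}\,\big[1+O(1/t)\big].$$
*Consequently $(k-\omega)/\sqrt{\log t}$ converges in law to a centered gaussian of variance $2/(\pi^2\beta)$.*

**Theorem 3.** *For $\beta=1$ and $t>0$, the signed measure $\sum_k(-1)^ko_k(d\omega)$ has density*
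$$\frac18\int_1^\infty\! dX_1\int_{-\infty}^{-1}\!dX_2\int_{-1}^1\!dY\;W\,P\,\cos(\pi\omega Q)\,e^{-\pi^2tP/2}, \tag{8}$$
*where $P=\frac12(X_1^2+X_2^2)-Y^2$, $Q=\frac12(X_1+X_2)-Y$, and*
$$W=\frac{(X_1-X_2)(1-Y^2)}{\sqrt{(X_1^2-1)(X_2^2-1)}\,(X_1-Y)^2(X_2-Y)^2}.$$
*Its total mass is*
$$\sum_k(-1)^ko_k=\int_{-1}^1dY\int_{1+|Y|}^\infty\frac{dv}{v}\,\frac{(1-Y^2)\,e^{-\pi^2tv^2/2}}{\sqrt{[(v+Y)^2-1][(v-Y)^2-1]}} . \tag{9}$$

We comment on these statements before proving them. First, substitute
$$X_{1,2}=\lambda_1\lambda_2\pm\sqrt{(\lambda_1^2-1)(\lambda_2^2-1)},\qquad Y=\lambda$$
in Eqs. (13)–(14) of [2], and symmetrize under reflection. Their result for $\sum_ko_k(d\omega)$ becomes the integrand of (8), with the same factor $\frac18$. Its domain is the part of $\{X_1>X_2,\ |X_{1,2}|>1\}$ where $X_1X_2>0$. Theorem 3 shows that the remaining part, $X_1X_2<0$, measures the parity of the level number. Our proofs do not use their formula.

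Second, in Dyson's Brownian motion the mean squared overlaps, conditioned on the eigenvalue paths, follow a random walk with rates $\beta/(\epsilon_j-\epsilon_k)^2$ [3,4]. On a frozen, equally spaced spectrum, mode $s$ would decay at the rate
$$\sum_{k\neq0}\frac{\beta(1-\cos2\pi sk)}{k^2}=\gamma s(1-s).$$
By (7), level fluctuations leave this rate exactly unchanged, although for $\beta=1$ the mean jump rate is infinite. Their effect is the amplitude and the factor $t^{-\alpha}$.

Third, the Lorentzian in (b) is the expected golden-rule profile, obtained here at a fixed level number with an error bound. Part (c) shows that $k$ and $\omega$, each of order $t$, differ only by order $\sqrt{\log t}$.

We now prove Theorem 1. The first step removes the eigenvectors. The pair $H(x),H(x')$ has the law of the stationary Ornstein–Uhlenbeck process $dH=\sqrt2\,dB-H\,dt/\sigma^2$ at times $0$ and $-\sigma^2\log f$, and the latter time tends to $t$. From now on the argument of $\epsilon_j$ is time. The eigenvalues obey
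$$d\epsilon_j=\sqrt2\,dB_j+\Big(\sum_{l\ne j}\frac{\beta}{\epsilon_j-\epsilon_l}-\frac{\epsilon_j}{\sigma^2}\Big)dt. \tag{10}$$

Let $T_t$ be the matrix semigroup, and let $\hat o^N_k(q,t)=\int e^{iq\omega}o_k^N(d\omega)$ at time separation $t$. For Lipschitz functions $F_0,F_1$, gaussian integration by parts gives
$$-\partial_t\,\mathbb E[F_0^*\,T_tF_1]=e^{-t/\sigma^2}\,\mathbb E[\nabla F_0^*\cdot T_t\nabla F_1].$$
The gradient of $\epsilon_j$ is the projector $\Pi_j$ onto $\psi_j$. Taking $F_0=e^{iq\epsilon_0}$ and $F_1=e^{iq\epsilon_k}$, we get
$$-\partial_t\,\mathbb E\,e^{iq[\epsilon_k(t)-\epsilon_0(0)]}=q^2e^{-t/\sigma^2}\,\hat o^N_k(q,t). \tag{11}$$
This is Chatterjee's covariance–overlap identity [6], applied to exponentials. Related identities without labels appear in [12].

Note also that $\hat o_k^N$ is the matrix element of $T_t$ between the unit vectors $e^{iq\epsilon_0}\Pi_0$ and $e^{iq\epsilon_k}\Pi_k$ of matrix-valued $L^2$. The spectral theorem therefore gives
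$$|\partial_t\hat o_k^N|\le1/t. \tag{12}$$

The second step replaces (10) by Dyson's motion on a circle of length $n=2N$. Let $y_j<y_{j+1}$, $y_{j+n}=y_j+n$, and
$$dy_j=\sqrt2\,dB_j+\frac{\beta\pi}n\sum_{l\not\equiv j\ (\mathrm{mod}\ n)}\cot\frac{\pi(y_j-y_l)}n\,dt, \tag{13}$$
where the sum is over residue classes. We start in equilibrium, with density proportional to $\prod_{1\le j<l\le n}\sin^\beta[\pi(y_l-y_j)/n]$, modulo a common translation by $n$. For $\beta\ge1$, both (10) and (13) have strong solutions without collisions [13].

**Lemma 1.** *For fixed $k,q,t$,*
$$\mathbb E\,e^{iq[\epsilon_k(t)-\epsilon_0(0)]}-\mathbb E\,e^{iq[y_k(t)-y_0(0)]}\to0 .$$

*Proof.* We use one known static fact. Any fixed number of consecutive unfolded gaps, at any sequence of bulk indices of the gaussian ensemble, has the same limiting law as consecutive gaps of the circular ensemble. The limit is the stationary, mean-one gap sequence of the sine process. With an average over the index this is classical [14], and Theorem 2.3 of Erdős and Yau [15] removes the average.

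*Spacings.* Let $S=\epsilon_{j+d}-\epsilon_j$. A level between these two, at distances $u$ and $u'$ from them, contributes to the joint density the factor
$$(uu')^\beta=S^\beta\Big(\frac{uu'}{u+u'}\Big)^\beta .$$
The function $uu'/(u+u')$ is concave. Hence the joint density is $S^{\beta d}$ times a log-concave function, and by Prékopa's theorem so is the density of $S$. The same holds on the circle for $d<n$, because $\sin u/u$ is log-concave on $(0,\pi)$.

Compare this density with the gamma density of shape $\beta d+1$ and the same mean $\bar S=\mathbb ES$. Their ratio is log-concave, so unless they coincide their difference has the sign pattern $-,+,-$. Subtracting a chord shows that every convex function has at least as large a mean under the gamma law. In particular, all positive moments of $S/\bar S$ are bounded, and
$$\|S/\bar S-1\|_4\le Cd^{-1/2},\qquad \mathbb E(\bar S/S)^p\le C_p\quad(0<p<d+1). \tag{14}$$

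By uniform integrability, the mean gaps converge, uniformly in the bulk. Thus, for a fixed label and large $N$, the spacing of any order $d$ on either side of it has $\bar S\ge d/C$. On the circle $\bar S=d$. Hölder's inequality and (14) now give
$$\|S^{-1}-\bar S^{-1}\|_2\le Cd^{-3/2}\qquad(d\ge4). \tag{15}$$

*The distant drift.* In either system, remove from the drift of a fixed label $j$ the terms $\beta/(\epsilon_j-\epsilon_l)$, or $\beta/(y_j-y_l)$, with $0<|l-j|\le J$, where $J\ge4$. We claim that the remainder has $L^2$ norm at most $CJ^{-1/2}+o(1)$.

The full drift has mean zero. The mean of the removed terms tends to zero, by (14) and the stationarity of the limiting gaps. It remains to bound the standard deviation. In (10), the distant levels contribute at most $CJ^{-1/2}$ by (15). The confining term contributes at most $1/\sigma$ by the gaussian Poincaré inequality.

In (13), take $-n/2<l-j\le n/2$ and write
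$$\frac\pi n\cot\frac{\pi S}n=\frac1S-\frac1{n-S}+g_n(S),\qquad |g_n|\le \frac Cn,\quad |g_n'|\le \frac C{n^2}.$$
Here $n-S$ is a spacing of order at least $n/2$. By (14) and (15), a term of order $d>J$ has standard deviation at most $Cd^{-3/2}$. For $d\le J$, the last two terms are $O(1/n)$ in $L^2$. This proves the claim.

*Displacements.* Let $U$ be the displacement of a level during $[0,t]$, and $V$ the integral of its drift. Then $U-V$ is centered gaussian with variance $2t$. By reversibility, so is $-U-V$. This is the forward–backward argument of Lyons and Zheng, and it gives $\|U\|_p\le C_p\sqrt t$.

*Coupling.* Fix $K>|k|+2$ and put
$$w_j=\min\{1,(2-\log|j|/\log K)_+\},\qquad w_0=1 .$$
Define $v_j(t)=\epsilon_j(t)-\epsilon_0(0)-y_j(t)+y_0(0)$. Couple the initial data so that $v_j(0)\to0$ in probability, and hence in every $L^p$, for $|j|\le K^2+J$. As in [16], use the same Brownian motions for these labels. For $|j|\le K^2$,
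$$\dot v_j=\sum_{0<|l-j|\le J}c_{jl}(v_l-v_j)+\eta_j,\qquad c_{jl}=\frac{\beta}{(\epsilon_j-\epsilon_l)(y_j-y_l)}>0,$$
where $\|\eta_j\|_2\le CJ^{-1/2}+o(1)$.

With $\delta=|w_l-w_j|$, the pair $j<l$ contributes to $\frac12\partial_t\sum w_j^2v_j^2$ the amount
$$-c_{jl}(v_l-v_j)(w_l^2v_l-w_j^2v_j)=-c_{jl}(w_lv_l-w_jv_j)^2+c_{jl}v_jv_l\delta^2 .$$
For $l-j\ge2$, (14) gives $\|c_{jl}\|_{5/4}\le C(l-j)^{-2}$. The mean contribution is therefore at most $C_t\delta^2(l-j)^{-2}$.

For $l=j+1$, let $g$ be the smaller of the two gaps. The contribution is at most $\beta|v_jv_l|\delta^2/g^2$. It is also at most $2\beta|v_j|\delta/g$, because $c_{jl}|v_l-v_j|\le\beta/g$. Hence it is bounded by $C(1+v_j^2+v_l^2)(\delta/g)^{3/2}$. By (14) with $p=7/4$, its mean is at most $C_t\delta^{3/2}$. Altogether,
$$\limsup_{N\to\infty}\mathbb E\,v_k(t)^2\le C_t\Big[\sum_{j<l}\frac{(w_j-w_l)^2}{(j-l)^2}+\sum_j|w_{j+1}-w_j|^{3/2}+\frac{K^2}{\sqrt J}\Big],$$
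with $C_t$ independent of $J$ and $K$.

For the logarithmic cutoff $w$, the first sum is $O(1/\log K)$ and the second is $O(K^{-1/2})$. The difference in the lemma is at most $|q|\,\|v_k(t)\|_2$ in absolute value and does not depend on the coupling. Letting $J\to\infty$ and then $K\to\infty$ finishes the proof. ∎

The third step solves the circular problem. Put $\zeta_j=e^{2\pi iy_j/n}$. The Jack polynomials $P_\lambda(\zeta)$, indexed by integers $\lambda_1\ge\dots\ge\lambda_n$, form an orthogonal basis of symmetric eigenfunctions for (13) [7,17]. Write $|\lambda|=\sum_j\lambda_j$.

The center of mass $\bar y=n^{-1}\sum_{j=1}^ny_j$ moves as an independent Brownian motion of variance $2t/n$. For the centered process $\tilde y_j=y_j-\bar y$, the decay rate of $P_\lambda$ is
$$\mathcal E_\lambda=\frac{4\pi^2}{n^2}\sum_{j=1}^n\Big(\lambda_j-\frac{|\lambda|}n\Big)^2+\gamma\sum_{j=1}^{n-1}(\lambda_j-\lambda_{j+1})\,e(j/n), \tag{16}$$
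where $e(u)=\{u\}(1-\{u\})$ and $\{u\}$ is the fractional part. With $\|u\|$ the distance to the nearest integer, a direct computation gives
$$e(u)+e(u')-e(u+u')\ge2\|u\|\,\|u'\|. \tag{17}$$
Since $\sum_j j(\lambda_j-\lambda_{j+1})\equiv|\lambda|$ modulo $n$, it follows that $\mathcal E_\lambda\ge\gamma\,e(|\lambda|/n)$.

The level number is detected by
$$V_s=\prod_{j=1}^n(-\zeta_j)^s=\sum_\lambda C_\lambda P_\lambda ,$$
with the principal branch. Let $M_s(\lambda)=|C_\lambda|^2\,\mathbb E|P_\lambda|^2$. Kadell's extension of the Morris integral, together with the Jack norm and evaluation formulas [17], states that
$$\mathbb E[V_s^*P_\lambda]=(-1)^{|\lambda|}P_\lambda(1^n)\prod_{j=1}^n\frac{\Gamma(1+\theta(j-1))^2}{\Gamma(1+s+\theta(j-1)-\lambda_j)\,\Gamma(1-s+\theta(n-j)+\lambda_j)},$$
$$\frac{P_\lambda(1^n)^2}{\mathbb E|P_\lambda|^2}=\prod_{j<l}\frac{\phi(\lambda_j-\lambda_l+\theta(l-j))}{\phi(\theta(l-j))},\qquad \phi(u)=\frac{u\,\Gamma(u+\theta)}{\Gamma(u+1-\theta)}. \tag{18}$$
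These formulas determine $M_s$, which is one of the measures introduced by Olshanski [18]. For a Young diagram, the second product also equals
$$\prod_\square\frac{(n\theta+c)(n\theta+1-\theta+c)}{(\mathrm{arm}+\theta\,\mathrm{leg}+1)(\mathrm{arm}+\theta\,\mathrm{leg}+\theta)} .$$

Now move the origin of the circle to a point $u$. This multiplies $P_\lambda$ by $e^{-2\pi i|\lambda|u/n}$. For $y_l<u<y_{l+1}$, it turns $V_s$ into $e^{2\pi is(\bar y-n/2+l-u)}$. Multiply by $e^{2\pi imu/n}$, with $m$ an integer, and integrate over a period. If $q=2\pi(m/n-s)\ne0$, the result at $\bar y=0$ is
$$e^{-i\pi sn}\,\frac{e^{-2\pi is}-1}{iq}\,F=n\sum_{|\lambda|=m}C_\lambda P_\lambda,\qquad F=\sum_{l=1}^ne^{2\pi isl+iq\tilde y_l}.$$
The summand of $F$ is $n$-periodic in $l$. Taking the autocorrelation of $F$ and using invariance under relabelling, we obtain
$$-\partial_t\sum_{-n/2<k\le n/2}e^{2\pi isk}\,\mathbb E\,e^{iq[\tilde y_k(t)-\tilde y_0(0)]}=q^2I^n_t(s,m/n), \tag{19}$$
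where
$$I_t^n(s,m/n)=\frac n{4\sin^2\pi s}\sum_{|\lambda|=m}M_s(\lambda)\,\mathcal E_\lambda\,e^{-t\mathcal E_\lambda}. \tag{20}$$

Take gradients within the hyperplane $\bar y=0$. Integration by parts gives $\mathbb E[\nabla F\cdot\nabla P_\lambda^*]=\mathcal E_\lambda\,\mathbb E[FP_\lambda^*]$, and shows that the fields $\nabla P_\lambda$ with $|\lambda|=m$ are orthogonal. Since $|\nabla F|^2\le nq^2$, Bessel's inequality yields $I_0^n\le1$. Fatou's lemma extends this to $q=0$. Thus (20) is the Laplace transform of a positive measure of mass at most one, and
$$0\le I^n_t(s,m/n)\le e^{-\gamma e(m/n)t}. \tag{21}$$

The fourth step is the limit of (20). Denote the right side of (6) by $I_t(s,r)$.

**Lemma 2.** *Let $t>0$. If $n\to\infty$ through even values, $s_n\to s\in(0,1)$ and $m/n\to r$, then $I^n_t(s_n,m/n)\to I_t(s,r)$.*

*Proof.* For diagrams $\mu,\nu$ with fewer than $n$ rows in total, write
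$$[\mu,\nu]=(\mu_1,\mu_2,\dots,0,\dots,0,\dots,-\nu_2,-\nu_1).$$
By (18), adding an integer to $s$ and to every $\lambda_j$ leaves $M_s(\lambda)$ unchanged. Moreover, when the denominators are nonzero,
$$M_z([\mu,\nu])=D_n(z)^2\,Z_{-z}(\mu)\,Z_z(\nu)\,R^{(n)}, \tag{22}$$
$$R^{(n)}=\prod_{\mu}\Phi_z(n\theta+c)\prod_{\nu}\Phi_{-z}(n\theta+c')\prod_{\mu\times\nu}\Psi(n\theta+1-\theta+c+c').$$
The products run over boxes, and
$$\Phi_z(u)=\frac{u(u+1-\theta)}{(u+1-\theta-z)^2},\qquad \Psi(u)=\frac{(u^2-1)(u^2-\theta^2)}{u^2\,[u^2-(1-\theta)^2]}.$$

For $\nu=\emptyset$, (22) is (18) written box by box. The case $\mu=\emptyset$ follows by reflection. The only factors of (18) that involve both diagrams give
$$\prod_{j,l}\frac{\phi(d_{jl}+\mu_j+\nu_l)\,\phi(d_{jl})}{\phi(d_{jl}+\mu_j)\,\phi(d_{jl}+\nu_l)},\qquad d_{jl}=\theta(n+1-j-l),$$
where $j$ and $l$ run over the nonempty rows. This equals the product of the $\Psi$'s by telescoping, since $\Psi(u)=\phi(u+1)\phi(u-1)/\phi(u)^2$. All arguments of $\Psi$ are at least $1+2\theta$, so $0<\Psi<1$. For large $u$,
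$$\log\Phi_z(u)=\frac{\theta-1+2z}{u}+O(u^{-2}),\qquad \log\Psi(u)=-\frac{2\theta}{u^2}+O(u^{-4}). \tag{23}$$

Every $\lambda$ has a unique representation $h+[\mu,\nu]$ in which $\mu$ has at most $n/2$ rows and $\nu$ has fewer than $n/2$. Indeed, $h=\lambda_{n/2+1}$. Put $p_+=|\mu|/n$ and $p_-=|\nu|/n$, so that $p_+-p_-=m/n-h$. Equation (16) gives
$$\mathcal E_\lambda=\frac{4\pi^2}{n^2}\Big[\sum_{\mu\sqcup\nu}(n\theta+1-\theta+2c)-\frac{(|\mu|-|\nu|)^2}n\Big]\ge\frac\gamma2(p_++p_-). \tag{24}$$
The inequality holds because $e(u)\ge u/2$ for $0\le u\le\frac12$.

The terms with $\mathcal E_\lambda>\Lambda$ contribute at most $e^{-t\Lambda}$ to (20). We may therefore insert a continuous cutoff in $\mathcal E_\lambda$ and remove it afterwards by monotone convergence. With the cutoff, $p_\pm$ are bounded and only finitely many $h$ occur. Every argument of $\Phi$ is at least $n\theta/2$, so $R^{(n)}\le C$. Also $\mathcal E_\lambda\le C(p_++p_-)$.

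By (3) and (5), the terms with given $h$ and $\min(p_+,p_-)\le\delta$ contribute at most
$$Cn^{-\tau}\sum_{0\le L\le\delta n}(1+L)^{\tau-1}\le C(\delta+1/n)^\tau .$$
Here $\tau=(s_n-h)^2/\theta$ stays away from zero.

For the other terms, fix the sizes and regard $\mu$ and $\nu$ as independent samples from (3). If their scaled rows and columns converge, then the measures $n^{-1}\sum_\square\delta_{c/n}$ converge to $\rho_\pm$. This is because a box outside the first $J$ rows and columns has $|c|\le Cn/J$.

By (23) and (24), we then have $\mathcal E_\lambda\to\mathcal E$, and $R^{(n)}$ times the indicator of the row restrictions tends to $R_z$. The only possible exception is $p_\pm b_1^\pm=\frac12$, which has probability zero for all but countably many $p_\pm$. Finally, $(\tau)_L/L!\sim L^{\tau-1}/\Gamma(\tau)$ and $n^{2\tau}D_n^2\to G^2$. The sum over sizes therefore tends to the integral in (6) by bounded convergence. Now let $\delta\to0$. ∎

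Since Lemma 2 allows arbitrary approximating sequences, $I_t$ is continuous on $(0,1)\times\mathbb R$. It inherits the bound (21), and the positive measure in (6) has total mass at most one.

We also need a lower bound. Let $r=s$ be small, and keep in (6) only $h=0$ and $p_-\le s^2$. In this region $R_s=1+O(s)$, $\mathcal E=\gamma s(1+O(s))$, and $G(s)=1+O(s^2)$. Furthermore,
$$\frac{p_+^{\tau-1}}{\Gamma(\tau)}=\frac s\theta\,(1+O(s)),\qquad \int_0^{s^2}\frac{p_-^{\tau-1}}{\Gamma(\tau)}\,dp_-=1+O(s).$$
Hence, with $C$ independent of $t$,
$$I_t(s,s)\ge(1-Cs)\,e^{-\gamma s(1+Cs)t}. \tag{25}$$

We can now complete the proof of Theorem 1. Fix $q$ with $q/2\pi$ irrational. Invert the finite Fourier sum (19), using the $n$ values $s=m/n-q/2\pi$ that lie in $(0,1)$. Then (11), (21) and the two lemmas give, for $0<t_1<t_2$,
$$\int_{t_1}^{t_2}\hat o_k^N(q,t)\,dt\to\int_{t_1}^{t_2}\!\int_0^1e^{-2\pi isk}\,I_t(s,s+q/2\pi)\,ds\,dt .$$
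The functions $\hat o_k^N$ are locally equicontinuous in $t>0$ by (12). They are equicontinuous in $q$ because $\mathbb E|\epsilon_k(t)-\epsilon_0(0)|$ is bounded. So the convergence holds without the time integral, for every $q$, locally uniformly in $t$. Each $o_k^N(d\omega)$ thus has a weak limit.

Since $\sum_ko_k\le1$, the series (2) converges absolutely. At fixed $q$ it has the same Fourier coefficients as the bounded continuous function $I_t(s,s+q/2\pi)$, and so equals it on $(0,1)$. Letting $s\to0$ in (25) gives $\sum_ko_k=1$. No mass escapes, and Theorem 1 follows. ∎

We turn to Theorem 2. The inequality in (a) is the limit of (21). To obtain (7), we show that the slowest modes consist of one long column and a few boxes at the two ends of $\lambda$. This is the picture of a deep hole with soft excitations, familiar from threshold singularities in one-dimensional liquids [19].

Fix $s$ and let $m/n\to s$. List the numbers $j/n$, each repeated $\lambda_j-\lambda_{j+1}$ times, as $u_1,u_2,\dots$. Suppose that $|\lambda|=m$ and $\mathcal E_\lambda\le\gamma[e(m/n)+\eta]$, with $\eta$ small. By (16) and (17), every partial sum $S$ of the list satisfies
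$$2\|S\|\,\|m/n-S\|\le\eta .$$
So each partial sum lies within $O(\eta)$ of $0$ or of $m/n$, modulo one. The partial sums pass from the first point to the second. Hence some single $u_l$ is within $O(\eta)$ of $m/n$, and the others satisfy $\sum\|u\|=O(\eta)$.

It follows that
$$\lambda=1^g+[\mu,\nu],\qquad g=m-|\mu|+|\nu|,$$
where $p:=p_++p_-=(|\mu|+|\nu|)/n=O(\eta)$. This representation is unique when $p$ is small. Restricting (20) to such $\lambda$ with $p\le\delta$ therefore costs at most $e^{-[\gamma s(1-s)+\eta']t}$ in the limit, for some $\eta'=\eta'(\delta)>0$.

Apply (22) to $[\mu,1^{n-g}]$ with $z=s-1$, and to $[1^g,\nu]$ with $z=s$. The factors that couple $\mu$ to $\nu$ telescope as before, with the argument of $\Psi$ increased by one. For small $\delta$, all arguments are of order $n$. Hence (23) gives
$$M_s(\lambda)=M_s(1^g)\,Z_{1-s}(\mu)\,Z_s(\nu)\,[1+O(p)].$$
Since $Z_{-s}(1^g)=(s/\theta)_g^2/[g!\,(1/\theta)_g]$, equations (22) and (23) also give
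$$n^{1+\alpha}M_s(1^g)\to G(s)^2\,\frac{\Gamma(1/\theta)}{\Gamma(s/\theta)^2}\,u^{(2s-1)/\theta-1}(1-u)^{(1-2s)/\theta-1}=:B(u),$$
uniformly for $u=g/n$ near $s$. Finally, (16) gives
$$\mathcal E_\lambda=\gamma s(1-s)+2\gamma\,[sp_++(1-s)p_-]+O(p^2)+o(1).$$

Sum over diagrams of given sizes by (3) and let $n\to\infty$. Up to the exponentially smaller error above, $\chi_t(s,s)$ equals
$$\frac{\gamma s(1-s)B(s)}{4\sin^2\pi s}\,e^{-\gamma s(1-s)t}\iint_{p\le\delta}\frac{p_+^{\tau_+-1}p_-^{\tau_--1}}{\Gamma(\tau_+)\Gamma(\tau_-)}\,[1+O(p)]\,e^{-2\gamma t[sp_++(1-s)p_-]+O(tp^2)}\,dp_+dp_- .$$
Here $\tau_+=(1-s)^2/\theta$ and $\tau_-=s^2/\theta$, and the $O$ terms stand for upper and lower bounds. For small $\delta$, the integral is
$$(2\gamma ts)^{-\tau_+}\,(2\gamma t(1-s))^{-\tau_-}\,[1+O(1/t)].$$
This proves (7).

For (b), the bounds (21) and (25) imply
$$|\chi_t(s,s)-e^{-\gamma st}|\le C(s+s^2t)\,e^{-\gamma st/2}\qquad(0<s\le\tfrac12).$$
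The right side integrates to $O(t^{-2})$. Since $\chi_t(s,s)$ is real, $o_k=2\int_0^{1/2}\chi_t(s,s)\cos(2\pi sk)\,ds$, and (b) follows.

For (c), put $r=0$ in (6). Where $R_z\ne0$ we have $\mathcal E\ge\gamma(p_++p_-)/2$. Hence all terms except those with $h=0$ and $p_+=p_-=u\le\delta$ contribute at most $e^{-\gamma\delta t}$ in total, for small fixed $\delta$. In the remaining region, $R_s=1+O(u)$ and $\mathcal E=2\gamma u(1+O(u))$, uniformly in $s$. The integral over $u$ gives the stated formula. Its prefactor tends to one as $s\to0$, so taking $s$ proportional to $(\log t)^{-1/2}$ gives the gaussian limit. ∎

It remains to evaluate (6) at $\theta=s=\frac12$, which will prove Theorem 3. By (5), $G$ vanishes at the half-integers with $|z|\ge\frac32$, so only $h=0$ and $h=1$ contribute. The product for $D_n(\frac12)$ telescopes:
$$D_n(\tfrac12)=\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2+1)},\qquad G(\pm\tfrac12)^2=\frac2\pi .$$

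Consider $h=0$, where $z=\tau=\frac12$. The weight $Z_{1/2}$ vanishes unless the diagram is a single row. The weight $Z_{-1/2}$ vanishes unless the diagram is a hook, and
$$Z_{-1/2}(j+1,1^l)=\frac14\,\frac{(1/2)_j}{j!}\,\frac{l+1}{(j+\frac l2+1)(j+\frac l2+\frac12)} .$$
Let $a$ and $b$ be the scaled arm and leg of the hook, and $a'$ the scaled length of the row. Then $p_+=a+b$ and $p_-=a'$. By the last formula, the measure $\Gamma(\frac12)^{-2}(p_+p_-)^{-1/2}dp_+dp_-\,d\mathcal Z_{-1/2}\,d\mathcal Z_{1/2}$ becomes
$$\frac{b\;da\,db\,da'}{4\pi\sqrt{aa'}\,(a+b/2)^2}.$$
The integrals in (4) are elementary. For $b<\frac12$ they give
$$R_{1/2}=\frac{(1-b)(1+2a+2a')}{\sqrt{(1+2a)(1+2a')}\,(1-b+2a')^2}.$$

Substitute $X_1=1+4a$, $X_2=-1-4a'$ and $Y=1-2b$. The product of the last two displays becomes $(2\pi)^{-1}W\,dX_1dX_2dY$. Also $\mathcal E=\pi^2P/2$ and $r=(1+Q)/2$.

The term $h=0$ covers $0<Y<1$. The term $h=1$ is its mirror image under $(X_1,X_2,Y)\to(-X_2,-X_1,-Y)$ and covers $-1<Y<0$. Including the factor $G^2/4=1/(2\pi)$, we find that $\chi_t(\frac12,r)$ is the integral of
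$$\tfrac18\,W\,P\,e^{-\pi^2tP/2}\,\delta\big(r-\tfrac{1+Q}2\big)\,dX_1\,dX_2\,dY$$
over the domain of (8). The function $WPe^{-\pi^2tP/2}$ is integrable there, so Fourier inversion in $r$ gives (8). At $r=\frac12$ we have $Q=0$, and the substitution $X_{1,2}=Y\pm v$ gives (9). ∎

Two checks confirm the constants. At $t=0$, the inner integral in (9) equals $\frac12\log(1/|Y|)$. The double integral is then exactly one, as it should be when the two matrices coincide. For large $t$, the region near $v=1$, $Y=0$ gives $e^{-\pi^2t/2}/(2\pi t)$. This agrees with (7), where $\alpha=1$ and $A(\frac12)=2\pi$.

To summarize, the overlaps at fixed level number and at fixed energy difference are parts of one distribution, which we have computed for bulk levels of the three gaussian processes in the large-matrix limit. In general it is an infinite-dimensional average over explicit laws. For the orthogonal parity it reduces to a triple integral. The overlap itself decays as $2/[\pi^2\beta(\bar x-\bar x')^2]$, whereas each nonzero Fourier mode in level number decays as a gaussian, at the rate of an equally spaced spectrum. We have not addressed the extension to non-gaussian ensembles or to individual chaotic systems.

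---

[1] B. D. Simons and B. L. Altshuler, Phys. Rev. Lett. **70**, 4063 (1993); B. D. Simons, P. A. Lee and B. L. Altshuler, *ibid.* **70**, 4122 (1993).

[2] Y. Alhassid and H. Attias, *Universal parametric correlations of eigenfunctions in chaotic and disordered systems*, Phys. Rev. Lett. **74**, 4635 (1995).

[3] H. Attias and Y. Alhassid, Phys. Rev. E **52**, 4776 (1995); M. Wilkinson and P. N. Walker, J. Phys. A **28**, 6143 (1995).

[4] P. Bourgade and H.-T. Yau, Commun. Math. Phys. **350**, 231 (2017).

[5] J. Bun, J.-P. Bouchaud and M. Potters, Phys. Rev. E **98**, 052145 (2018); G. Cipolloni, L. Erdős and D. Schröder, Probab. Theory Relat. Fields **185**, 1183 (2023).

[6] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014); X. Zhu and D. Kunisky, arXiv:2602.15994.

[7] Z. N. C. Ha, Phys. Rev. Lett. **73**, 1574 (1994); F. Lesage, V. Pasquier and D. Serban, Nucl. Phys. B **435**, 585 (1995).

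[8] R. Riser, V. Al. Osipov and E. Kanzieper, Phys. Rev. Lett. **118**, 204101 (2017).

[9] H. Osada and K. Suzuki, arXiv:2611.08365.

[10] A. Borodin and G. Olshanski, *Z-measures on partitions and their scaling limits*, arXiv:math-ph/0210048. The measures for general $\theta$ are due to S. Kerov.

[11] S. Kerov, A. Okounkov and G. Olshanski, *The boundary of Young graph with Jack edge multiplicities*, arXiv:q-alg/9703037.

[12] N. Taniguchi, B. S. Shastry and B. L. Altshuler, Phys. Rev. Lett. **75**, 3724 (1995).

[13] E. Cépa and D. Lépingle, Probab. Theory Relat. Fields **107**, 429 (1997); ESAIM Probab. Stat. **5**, 203 (2001).

[14] M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[15] L. Erdős and H.-T. Yau, *Gap universality of generalized Wigner and β-ensembles*, arXiv:1211.3786.

[16] P. Bourgade, L. Erdős, H.-T. Yau and J. Yin, Commun. Pure Appl. Math. **69**, 1815 (2016).

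[17] K. W. J. Kadell, Adv. Math. **130**, 33 (1997); I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford, 1995), §VI.10; P. J. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010), Chs. 11–12.

[18] G. Olshanski, Funct. Anal. Appl. **37**, 281 (2003).

[19] M. Pustilnik, Phys. Rev. Lett. **97**, 036404 (2006); N. Kitanine, K. K. Kozlowski, J. M. Maillet, N. A. Slavnov and V. Terras, J. Stat. Mech. (2012) P09001.
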